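# Multivariate COGARCH(1,1) processes with almost standardized noise

Claude

*Autonomous unpublished manuscript*

The known formulae for the mean and autocovariance of the multivariate COGARCH(1,1) volatility require the jump covariance matrix of the noise to be a multiple of the identity. We show that they have no approximate version that is uniform in the parameters.

Fix $\gamma<1$ arbitrarily close to one and let each noise coordinate have variance $\gamma$ or $1$. If the dimension is unrestricted, a diagonal block of the stationary volatility can approximate every stationary process that obeys the pathwise lower bound of the model, together with its finite moments. In particular, any continuous autocorrelation function can be approximated on a bounded interval, while the same parameters give a nearly exponential autocorrelation once the noise is standardized. The laws, with no claim on the moments, can also be approximated under the exact hypotheses for asymptotic second-order stationarity.

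In dimension five, a single variance equal to $\gamma$ allows a geometrically ergodic model with normal jumps at rate $N$ whose mixing time is exponential in $N$. This order is optimal.

## 1. Introduction

This paper concerns the limits of the second-order theory for the multivariate COGARCH(1,1), or MUCOGARCH, process. Stelzer [10] introduced it as an extension of the univariate model of [5]. For a Lévy process $L$ in $\mathbb R^d$, matrices $A,B$ and a positive definite matrix $C$, its volatility solves

$$dY_t=(BY_{t-}+Y_{t-}B^*)\,dt+AV_{t-}^{1/2}\,d[L,L]^{\mathfrak d}_t\,V_{t-}^{1/2}A^*,\qquad V_t=C+Y_t. \tag{1.1}$$

Let $\nu_L$ be the Lévy measure and $\Sigma_L=\int xx^*\nu_L(dx)$. If $\Sigma_L$ is a multiple of the identity, the mean and autocovariance of $Y$ are given by matrix exponentials [10, Section 4.3]. These formulae underlie the moment estimators of [2]. The assumption is regarded in [10] as mild, because a linear map standardizes the noise. Its discrete-time counterpart is likewise treated as a normalization in [1].

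That linear map does not commute with $V^{1/2}$, however. Without the assumption, one has the stationarity and moment criteria of [10] and the geometric ergodicity theorem of Stelzer and Vestweber [11]. These do not describe the shape of the autocovariance or give an explicit speed of convergence. It is natural to ask whether the formulae remain approximately valid when $\Sigma_L$ is close to the identity.

Uniformly in the parameters, they do not. The compensator of the jumps contains $V^{1/2}\Sigma_LV^{1/2}$. When two noise variances differ, this term lets an increase in one volatility inhibit another. We show that inhibition, however weak, can be compounded to produce an arbitrary positive drift. Our parameters depend on the size of the deviation and are badly conditioned. The results therefore restrict general theorems, and make no assertion about typical fitted models.

Several of the tools are classical. We use the fluid limits of Kurtz [6], the separation of time scales of Tikhonov [13], a point-separation argument in the manner of Stone [12], and the density of periodic measures, as in Parthasarathy [7]. The realization of prescribed dynamics within a fixed class of equations goes back to work on parabolic equations [8] and recurrent neural networks [4]. Exponential exit times are familiar from Freidlin–Wentzell theory [3]. To our knowledge, neither universality nor a lower bound on the mixing time was known for (1.1).

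Section 2 fixes notation and recalls earlier results. Section 3 contains the universality theorems, and Section 4 the five-dimensional example with a matching upper bound. The proofs are collected in Section 5.

## 2. Preliminaries

### 2.1. Notation

We write $\mathbb S_d^+$ and $\mathbb S_d^{++}$ for the positive semidefinite and positive definite matrices, ordered in the usual way, and $A^*$ for the transpose. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$, and $\|\xi\|_{L^p}=(E\|\xi\|^p)^{1/p}$. For a given $m\le d$, the *corner* $\pi y$ of $y\in\mathbb S_d^+$ is its upper left $m\times m$ block. A *stationary version* is a solution started in a stationary distribution, independently of the noise. Constants $c$ may change from line to line.

For $\Sigma\in\mathbb S_d^{++}$ and $N\ge1$, let

$$\nu_{N,\Sigma}=N\cdot\mathcal N(0,\Sigma/N).$$

This Lévy measure describes normal jumps at rate $N$, and it has $\Sigma_L=\Sigma$ for every $N$. Throughout, $Z$ is the compound Poisson process in $\mathbb R^m$ with Lévy measure $\nu_{1,I}$.

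### 2.2. Known results

By [10, Theorems 3.2, 3.6 and 4.4], $Y$ is a weak Feller process in $\mathbb S_d^+$, and

$$Y_t\ge e^{B(t-s)}Y_se^{B^*(t-s)},\qquad s\le t. \tag{2.1}$$

Assumptions 4.2 and 4.3 of [10] are the following.

**(S2)** $\Sigma_L=\sigma_LI$ for a scalar $\sigma_L$.

**(S4)** The fourth moment tensor of $\nu_L$ is finite and is a multiple of that of $\mathcal N(0,I)$.

Put $\mathscr B=B\otimes I+I\otimes B+\sigma_LA\otimes A$. Under (S2), Theorems 4.8 and 4.11 of [10] give

$$\operatorname{vec}(E_yY_t-E_{y'}Y_t)=e^{\mathscr Bt}\operatorname{vec}(y-y'),\qquad \operatorname{acov}_Y(h)=e^{\mathscr Bh}\operatorname{var}(\operatorname{vec}Y_0), \tag{2.2}$$

the latter for second-order stationary $Y$. Theorem 4.20 of [10] gives asymptotic second-order stationarity if (S2) and (S4) hold and all eigenvalues of $B$, $\mathscr B$ and

$$\mathscr C=\mathscr B\otimes I+I\otimes\mathscr B+A^{\otimes4}\mathcal R$$

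have negative real part. Here $\mathcal R$ is a linear combination of permutations of the four tensor factors.

Finally, suppose that $A$ is invertible, that $L$ is compound Poisson with a positive jump density and finite variance, and that

$$\Theta B+B^*\Theta+\|\Sigma_L\|A^*\Theta A<0\quad\text{for some }\Theta\in\mathbb S_d^{++}. \tag{2.3}$$

Then $Y$ has a unique stationary distribution and is geometrically ergodic [11, Theorems 4.3(i) and 5.1].

## 3. Universality of the volatility process

From now on, $\gamma\in(0,1)$ is fixed.

**Definition 3.1.** (i) The parameters $(A,B,C)$ are *acyclic* if $B$ is diagonal with entries at most $-1/2$, the first $m$ of them equal $-1/2$, and the graph with an edge $j\to i$ whenever $A_{ij}\neq0$ has no directed cycles or loops.

(ii) A *$\gamma$-noise* consists of at most two independent compound Poisson processes on complementary sets of coordinates. Each has a Lévy measure of the form $\nu_{N,\Sigma}$, with $\Sigma$ diagonal and $\Sigma_{ii}\in\{\gamma,1\}$. The *standardization* of a $\gamma$-noise $L$ is $L^\circ=\Sigma_L^{-1/2}L$.

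Acyclic models are stable whatever the size of the noise.

**Proposition 3.2.** *Let $(A,B,C)$ be acyclic and let $L$ have finite moments of all orders. Then stationary distributions exist, and each has finite moments of all orders. If (S2) and (S4) hold, so do all hypotheses of [10, Theorem 4.20].*

### 3.1. Arbitrary drifts

Consider the equation in $\mathbb S_m^+$

$$dX_t=(F(X_t)-X_t)\,dt+\delta\,d[Z,Z]_t,\qquad\delta\ge0. \tag{3.1}$$

For constant $F$, it defines a process of Ornstein–Uhlenbeck type.

**Theorem 3.3.** *Let $F$ be a Lipschitz map from $\mathbb S_m^+$ into a compact subset of $\mathbb S_m^{++}$. Let $\delta\ge0$, $p\ge1$ and $\varepsilon,T,R>0$. In some dimension $d$ there are acyclic parameters and a $\gamma$-noise $L$, whose last $m$ coordinates are $Z$, with the following properties.*

(i) *If $X_0=x$ and $Y_0=x\oplus0$ with $\|x\|\le R$, then*

$$\sup_{t\le T}\|\pi Y_t-X_t\|_{L^p}\le\varepsilon. \tag{3.2}$$

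(ii) *Every stationary version of $Y$ can be coupled with a stationary solution of (3.1) so that (3.2) holds.*

(iii) *If $L$ is replaced by $L^\circ$ and the parameters are kept, then* (i) *and* (ii) *hold with $F$ replaced by a constant matrix.*

**Remark 3.4.** For $\delta=0$ the last $m$ coordinates can be omitted, and $L$ is a single compound Poisson process with normal jumps. Any equation $\dot z=g(z)-z$ with $g$ bounded and Lipschitz is covered: take $z_i=x_{ii}-a$ and $F(x)=\operatorname{diag}(a+g_i(z))$ with $a$ large. Thus the variances, shifted by a constant, can follow any smooth vector field on a bounded region over a finite horizon.

### 3.2. Stationary laws and second-order structure

We call a process $X$ in $\mathbb S_m^+$ *approximable* by a class of models if, for all times $t_1,\dots,t_n$ and all $\varepsilon>0$, the class contains a model with the following property. It has a stationary version, and for each such version the law of $(\pi Y_{t_i})_{i\le n}$ is within Prokhorov distance $\varepsilon$ of that of $(X_{t_i})_{i\le n}$.

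The next theorem says that (2.1) is the only restriction on the limits.

**Theorem 3.5.** *For a process $(X_t)_{t\ge0}$ in $\mathbb S_m^+$, the following are equivalent.*

(a) *$X$ is strictly stationary, and $X_t\ge e^{-(t-s)}X_s$ a.s. for all $s\le t$.*

(b) *$X$ is approximable by acyclic models, of unrestricted dimension, driven by $\gamma$-noise.*

(c) *$X$ is approximable by acyclic models, of unrestricted dimension, that satisfy all hypotheses of [10, Theorem 4.20].*

*If* (a) *holds and $E\|X_0\|^p<\infty$ for some $p\ge1$, then* (b) *also holds with the Wasserstein distance of order $p$.*

In (c), the noise is made to satisfy (S2) and (S4) by adding rare large jumps, and we do not assert convergence of moments. In (b), the moments are approximated too, which has the following consequence.

**Corollary 3.6.** *Let $r$ be a continuous real positive definite function with $r(0)=1$, and let $\varepsilon,T>0$. In some dimension there are acyclic parameters and a $\gamma$-noise $L$ such that, for every stationary version,*

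$$\sup_{0\le h\le T}|\operatorname{corr}(Y_{11,h},Y_{11,0})-r(h)|\le\varepsilon.$$

*With the same parameters and the noise $L^\circ$, this holds with $e^{-h}$ in place of $r(h)$.*

## 4. Slow convergence to stationarity

We now fix the dimension, the parameters and $\Sigma_L$, and vary only the jump rate $N$. Under (S2) and (2.3), formula (2.2) shows that the mean forgets its initial value at an exponential rate independent of $N$. One deviating variance is enough to change this.

**Theorem 4.1.** *Let $d=5$, $\Sigma=\operatorname{diag}(1,1,1,\gamma,1)$ and $\nu_L=\nu_{N,\Sigma}$. There are an invertible $A$ and diagonal $B,C$, depending only on $\gamma$, that satisfy (2.3) and have the following property. Put $y=e_1e_1^*$ and $y'=7e_1e_1^*$. For some $c>0$ and all large $N$,*

$$P_y(Y_{11,t}\le2\text{ for all }t\le e^{cN})\ge1-e^{-cN},$$
$$P_{y'}(Y_{11,t}\ge6\text{ for all }t\le e^{cN})\ge1-e^{-cN},$$

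*and $E_{y'}Y_{11,t}-E_yY_{11,t}\ge3$ for all $t\le e^{cN}$.*

Each of these processes is geometrically ergodic by [11]. No fixed model of this kind mixes more slowly, apart from the constant in the exponent.

**Proposition 4.2.** *In any dimension, let $A$ be invertible, let $\nu_L=\nu_{N,\Sigma}$ and assume (2.3). There is $c=c(A,B,C,\Sigma)$ such that, for all $N,t\ge1$ and $y,y'\in\mathbb S_d^+$,*

$$\|P_y(Y_t\in\cdot)-P_{y'}(Y_t\in\cdot)\|_{TV}\le e^{cN}(1+\|y\|+\|y'\|)/t.$$

We do not know the smallest dimension in which the behaviour of Theorem 4.1 occurs.

## 5. Proofs and auxiliary results

### 5.1. High-frequency limits and networks

Put $W(V)=V^{1/2}\Sigma V^{1/2}$, and note that $W(V)\le\|\Sigma\|V$. The limit of (1.1) as $N\to\infty$, with an additional input in the corner, is

$$d\bar Y_t=\big(B\bar Y_t+\bar Y_tB^*+AW(C+\bar Y_t)A^*\big)dt+\delta\,d[Z,Z]_t\oplus0. \tag{5.1}$$

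The drift has linear growth and, since $C>0$, is Lipschitz on bounded subsets of $\mathbb S_d^+$. Solutions are global, remain in $\mathbb S_d^+$ by variation of constants, and depend continuously on their initial values.

**Lemma 5.1.** *Let $Y$ solve (1.1) with $\nu_L=\nu_{N,\Sigma}$ and the additional input $\delta\,d[Z,Z]\oplus0$, where $Z$ is independent of $L$. For each path of $Z$ and all $T,R,\eta>0$, there is $c>0$ such that*

$$P\Big(\sup_{t\le T}\|Y_t-\bar Y_t\|>\eta\;\Big|\;Z\Big)\le e^{-cN}$$

*for large $N$, uniformly over $Y_0=\bar Y_0$ of norm at most $R$.*

**Proof.** Stop when $\|Y-\bar Y\|$ first exceeds $\eta$, so that $Y_{t-}$ stays bounded. Let $M$ be the stopped compensated sum of the jumps caused by $L$. By Gronwall's lemma, the event in question forces an entry of $M$ to exceed a constant $\eta'>0$ in absolute value.

A jump $x$ changes that entry by $g_t(x)$, where $|g_t(x)|\le c|x|^2$. For small $|u|$,

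$$\int\big(e^{uNg_t}-1-uNg_t\big)\,d\nu_{N,\Sigma}\le cu^2N.$$

The exponential supermartingale inequality bounds the probability by $2d^2\exp(-N(u\eta'-cu^2T))$. Choose $u>0$ small. □

For badly scaled matrices, the symmetric square root behaves like a Cholesky factor.

**Lemma 5.2.** *Let $D_s=\operatorname{diag}(s^{n-1},\dots,s,1)$. As $s\to\infty$, the matrix $G_s=D_s^{-1}(D_sMD_s)^{1/2}$ converges to the lower triangular Cholesky factor $G$ of $M$, locally uniformly in $M\in\mathbb S_n^{++}$. In particular, $W(D_sMD_s)_{nn}\to(G\Sigma G^*)_{nn}$.*

**Proof.** We have $G_sG_s^*=M$, so $G_s$ is bounded. Its diagonal is positive. Since $D_sG_s$ is symmetric, $(G_s)_{ij}=s^{i-j}(G_s)_{ji}\to0$ for $i<j$. Every limit point, also along a convergent sequence of matrices $M$, is therefore the Cholesky factor. Finally, $W(D_sMD_s)=D_sG_s\Sigma G_s^*D_s$. □

A *network* consists of blocks of coordinates $0,1,\dots,K$, where block $0$ has size $m$. Block $k$ carries a matrix $C_k>0$ and a diagonal matrix $\Sigma_k$ with entries in $\{\gamma,1\}$, and $\Sigma_0=I$. The blocks are joined by *links* $\bar A_{kl}$ for $l<k$ and *return links* $\bar A_{0l}$ for $l\ge1$. All other blocks of $\bar A$ vanish.

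For $x\in\mathbb S_m^+$, define recursively

$$V_0=C_0+x,\qquad W_k=V_k^{1/2}\Sigma_kV_k^{1/2},\qquad V_k=C_k+\sum_{l<k}\bar A_{kl}W_l\bar A_{kl}^*\quad(k\ge1).$$

The *response* of the network is the smooth map

$$\tilde F(x)=\sum_{l\ge1}\bar A_{0l}W_l(x)\bar A_{0l}^*,$$

and its *static state* is $\hat y(x)=\bigoplus_k(V_k(x)-C_k)$.

For $\omega\ge1$, put $b_k=\omega^k$ and associate with the network the parameters

$$A_{kl}=\sqrt{b_k}\,\bar A_{kl},\qquad B=-\tfrac12\bigoplus_kb_kI,\qquad C=\bigoplus_kC_k,\qquad\Sigma=\bigoplus_k\Sigma_k. \tag{5.2}$$

Write $\Phi(y)=\bar AW(C+y)\bar A^*$. Between the jumps of $Z$, the blocks of (5.1) satisfy

$$\frac{d}{dt}\bar Y_{kl}=\frac{b_k+b_l}2\big(\kappa_{kl}\Phi_{kl}(\bar Y)-\bar Y_{kl}\big),\qquad\kappa_{kl}=\frac{2\sqrt{b_kb_l}}{b_k+b_l}. \tag{5.3}$$

Two blocks with a common input would normally become correlated. Giving each block its own time scale prevents this.

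**Lemma 5.3.** *Fix a network and a path of $Z$. Let $\omega\to\infty$ along a sequence, with initial values $\bar Y_0\to y$. Then $\pi\bar Y$ converges, uniformly on bounded intervals, to the solution $x$ of (3.1) with $F=\tilde F$ and $x_0=\pi y$. Moreover, $\bar Y_t\to\hat y(x_t)$ at each $t>0$ that is not a jump time.*

**Proof.** Work on $[0,T]$. Since $W(V)\le V$, we have

$$\operatorname{tr}\Phi_{kk}\le c\Big(1+\sum_{l<k}\operatorname{tr}\bar Y_{ll}\Big),\qquad k\ge1.$$

By (5.3) and induction, $\sup_{s\le t}\|\bar Y_s\|\le c(1+\sup_{s\le t}\|\pi\bar Y_s\|)$, uniformly in $\omega$. Gronwall's lemma for block $0$ now shows that $\bar Y$ and $\Phi(\bar Y)$ are uniformly bounded. For $k\ne l$, it follows that

$$\|\bar Y_{kl}(t)\|\le c(e^{-\omega t/2}+\omega^{-1/2}). \tag{5.4}$$

The functions $\pi\bar Y-\delta[Z,Z]$ are uniformly Lipschitz. Along a subsequence, $\pi\bar Y$ therefore converges uniformly to some $x$. Let $O$ be $(0,T]$ without the jump times. We claim that $\bar Y_{kk}\to V_k(x)-C_k$ locally uniformly on $O$.

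This holds for $k=0$. Suppose it holds for all $l<k$. By (5.4), replacing $\bar Y$ by its block diagonal part changes $\Phi$ by $o(1)$. Hence $\Phi_{kk}(\bar Y)\to V_k(x)-C_k$ locally uniformly on $O$, where the limit is continuous. The claim for $k$ follows from

$$\bar Y_{kk}(t)=e^{-b_kt}\bar Y_{kk}(0)+\int_0^tb_ke^{-b_k(t-s)}\Phi_{kk}(\bar Y_s)\,ds.$$

Consequently $\Phi_{00}(\bar Y)\to\tilde F(x)$ boundedly on $O$, so $x$ solves the stated equation. Its solution is unique, so the whole sequence converges. □

### 5.2. Proofs for Section 3

#### 5.2.1. Moment bounds

The first part of the next lemma adapts the univariate bounds of [10] and the trace test functions of [11].

**Lemma 5.4.** *For $p\in\mathbb N$, the estimate*

$$\|Y_t\|_{L^p}\le c_p(1+e^{-t/2}\|y\|),\qquad Y_0=y, \tag{5.5}$$

*holds in the following two cases:*

(i) *for fixed acyclic parameters, uniformly over Lévy measures with $\int(|x|^2+|x|^{2p})\,d\nu_L$ bounded;*

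(ii) *for the process $\bar Y$ of a fixed network whose matrix $\bar A$ has no cycles, uniformly in $\omega$.*

*It implies that every stationary version has $\|Y_0\|_{L^p}\le c_p$.*

**Proof.** (i) Reorder the coordinates so that $A$ is strictly lower triangular. With $\Theta=\operatorname{diag}(\tau^i)$, the number $\epsilon=\|\Theta^{1/2}A\Theta^{-1/2}\|^2$ tends to zero with $\tau$.

The function $\ell=\operatorname{tr}(\Theta V)$ has drift at most $\operatorname{tr}(\Theta C)-\ell$. A jump $x$ increases it by $|\Theta^{1/2}AV^{1/2}x|^2\le\epsilon|x|^2\ell$. Choose $\tau$ so that

$$\int\big((1+\epsilon|x|^2)^p-1\big)\,d\nu_L\le p/4.$$

The generator $\mathcal L$ then satisfies $\mathcal L\ell^p\le-\frac p2\ell^p+c$. Dynkin's formula and localization give (5.5).

(ii) The process $J_t=\delta\int_0^te^{-(t-s)}d\operatorname{tr}[Z,Z]_s$ is bounded in every $L^p$. For a coordinate $i$ with rate $b\ge1$,

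$$\bar Y_{ii}(t)\le e^{-t}y_{ii}+J_t+c\int_0^tbe^{-b(t-s)}\Big(1+\sum_{j\to i}\bar Y_{jj}(s)\Big)ds.$$

Use Minkowski's inequality and induction along the graph, noting that $\int_0^tbe^{-b(t-s)}e^{-s/2}ds\le2e^{-t/2}$.

For a stationary law $\mu$, we have $E(\|Y_0\|^p\wedge n)\le\int(E_y\|Y_t\|^p)\wedge n\,\mu(dy)$. Let $t\to\infty$ and then $n\to\infty$. □

**Proof of Proposition 3.2.** Lemma 5.4 and the Krylov–Bogoliubov theorem [10, Theorem 6.8] give the first assertion.

Order the coordinates as in the last proof, and grade the tensor basis by the sum of the indices. Every term of $\mathscr B$ or $\mathscr C$ that contains $A$ strictly raises this grade, because $\mathcal R$ preserves it. The remaining terms are diagonal. So the eigenvalues of $\mathscr B$ and $\mathscr C$ are sums of two and four diagonal entries of $B$, respectively, and are negative. □

#### 5.2.2. Proofs for Section 3.1

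The following lemma is the main step.

**Lemma 5.5.** *Let $F$ be as in Theorem 3.3. There are networks, with matrices $\bar A$ without cycles, whose responses are uniformly bounded on $\mathbb S_m^+$ and converge locally uniformly to $F$. Each response becomes constant when all $\Sigma_k$ are replaced by $I$.*

**Proof.** Set $C_0=I$. A *circuit* is a network without return links whose last block is scalar, with $\Sigma_K=1$. Its *output* is $V_K(x)$. It is *insulated* if the coordinate graph of $\bar A$ has no path from block $0$ to the last block.

When all $\Sigma_k$ are replaced by $I$, the recursion is affine, and $x$ enters the output only through products of links along paths from block $0$. The output of an insulated circuit then becomes a constant, which we call its *capacity*. Since $W_k\le V_k$, induction shows that the original output is at most the capacity on all of $\mathbb S_m^+$.

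Fix a compact $\Omega\subset\mathbb S_m^+$. Let $\mathcal F$ be the closure in $C(\Omega)$ of all outputs. Let $\mathcal G\subset\mathcal F$ be the closure of the outputs of insulated circuits of capacity at most one.

Circuits can be placed side by side and fed into a new scalar block with arbitrarily small $C_K$. Thus $\mathcal F$ is a convex cone containing the nonnegative constants and the functions $a^*(I+x)a$. Likewise, $\mathcal G$ is convex and contains the constants in $[0,1]$. We show that $\mathcal G=C(\Omega,[0,1])$.

*Step 1: an inhibitory gate.* Put

$$h(u,v)=v\,\frac{\gamma u+v}{u+v},\qquad h(0,0)=0.$$

We claim that $h(u,v)\in\mathcal F$ for $u,v\in\mathcal F$, and that $h(u,v)\in\mathcal G$ if also $v\in\mathcal G$. By continuity, we may assume that $u,v$ are outputs of circuits that share only block $0$.

Add a block of size two with noise covariance $\operatorname{diag}(1,\gamma)$ and

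$$V=D_s\left[u\begin{pmatrix}1&0\\0&0\end{pmatrix}+v\begin{pmatrix}1&1\\1&1\end{pmatrix}+\eta I\right]D_s.$$

Follow it by a scalar block with output $\eta+W(V)_{22}$. By Lemma 5.2, as $s\to\infty$ and $\eta\to0$, this output converges uniformly to

$$\frac{v^2}{u+v}+\gamma\Big(v-\frac{v^2}{u+v}\Big)=h(u,v).$$

The input $u$ enters only the first coordinate of the gate, which has no outgoing edge. If the circuit of $v$ is insulated with capacity at most one, the new circuit is therefore insulated with capacity at most $1+2\eta$. Rescaling proves the claim.

*Step 2: negation.* Suppose $u_j\in\mathcal F$ tends to $0$ uniformly on a set $P$ and is at least $1/2$ on a set $Q$. Then there are functions in $\mathcal G$ tending uniformly to $1$ on $P$ and to $0$ on $Q$.

Indeed, let $n_0=1$ and $n_{i+1}(u)=h(u,n_i(u))$. Then $n_i(u_j)\in\mathcal G$, and $n_i$ is continuous with $n_i(0)=1$. For $u\ge1/2$ we have $n_i(u)\le(1-(1-\gamma)/3)^i$. Choose first $i$ and then $j$ large.

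*Step 3: separation of compact sets.* Let $p\ne q$ in $\Omega$. Some $u=a^*(I+x)a$ takes different values at these points. Since $h(\cdot,1)$ is strictly decreasing, a positive multiple $v$ of $u$ or of $h(u,1)$ satisfies $v(p)<1<v(q)$.

The map $k(t)=h(1,t)/h(1,1)$ is increasing and fixes $1$, and $k(t)<t$ on $(0,1)$. Its iterates $k^j(v)\in\mathcal F$ therefore tend to $0$ uniformly near $p$ and are at least $1$ near $q$, on neighbourhoods independent of $j$.

Now let $P,Q\subset\Omega$ be disjoint and compact. Fix $p\in P$ and add these sequences over a finite cover of $Q$. Step 2 gives functions tending to $1$ near $p$ and to $0$ on $Q$. Add those over a finite cover of $P$ and apply Step 2 again. We obtain functions in $\mathcal G$ tending uniformly to $0$ on $P$ and to $1$ on $Q$.

For $f\in C(\Omega,[0,1])$, apply this to $\{f\le(i-1)/n\}$ and $\{f\ge i/n\}$, and average over $i=1,\dots,n$. The average can be made to lie within $2/n$ of $f$. Hence $f\in\mathcal G$.

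*Step 4: matrix values.* Take a basis $q_iq_i^*$ of the symmetric matrices and let $S>0$ be its sum. For $M>0$, replacing $q_i$ by $M^{1/2}S^{-1/2}q_i$ gives a basis in which all matrices near $M$ have positive coordinates. A partition of unity on a compact set containing the range of $F$, followed by rescaling, yields a finite representation

$$F(x)=\sum_if_i(x)\,p_ip_i^*,\qquad f_i\in C(\mathbb S_m^+,[0,1]).$$

Approximate each $f_i$ on $\Omega$ by an insulated circuit of capacity at most one, and use $p_i$ as its return link. The response approximates $F$ on $\Omega$ and is bounded everywhere by $\sum_i p_ip_i^*$. A cycle would have to lead from block $0$ to the last block of one of these circuits, which insulation excludes. Letting $\Omega$ increase completes the proof. □

The next lemma transfers finite-horizon convergence to stationary versions. The case $d=m$ is allowed.

**Lemma 5.6.** *Let $Y^j(y)$ in $\mathbb S_d^+$ and $X(x)$ in $\mathbb S_m^+$ be solutions of Lévy-driven equations on one probability space, indexed by their initial values. Suppose that $X$ depends continuously on $x$, uniformly on bounded time intervals, and that:*

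(a) *$y_j\to y$ implies $\sup_{t\le T}\|\pi Y^j_t(y_j)-X_t(\pi y)\|\to0$ in probability, for each $T$;*

(b) *the $Y^j$ satisfy (5.5) for every $p$, uniformly in $j$.*

*Then $\sup_{t\le T}\|\pi Y^j_t(y)-X_t(\pi y)\|_{L^p}\to0$, uniformly for bounded $y$. Any sequence of stationary versions of the $Y^j$ has a subsequence whose corners, for a suitable coupling of the initial values, converge in this sense to a stationary version of $X$.*

**Proof.** Condition (b) gives uniform integrability of all powers, and the same bounds for $X$ by Fatou's lemma. The first assertion follows from (a) by compactness.

Stationary laws $\mu_j$ have uniformly bounded moments, as in Lemma 5.4. Along a subsequence, Skorokhod's theorem provides initial values $y_j\sim\mu_j$, independent of the noise, with $y_j\to y$ a.s. Apply (a) conditionally on them and use uniform integrability. The process $X(\pi y)$ is stationary because it is a limit of stationary processes. □

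In particular, for large $j$, *every* stationary version of $Y^j$ can be coupled to within $\varepsilon$ of some stationary version of $X$.

**Proof of Theorem 3.3.** Take a network from Lemma 5.5, and denote the parameters (5.2) by $A',B',C',\Sigma$. Put

$$A=\begin{pmatrix}A'&\sqrt\delta\,J\\0&0\end{pmatrix},\qquad J=\begin{pmatrix}I_m\\0\end{pmatrix},\qquad B=B'\oplus(-\tfrac12I_m),\qquad C=C'\oplus I_m.$$

These parameters are acyclic. Let $L=(L',Z)$, where $L'$ is independent of $Z$ and has Lévy measure $\nu_{N,\Sigma}$.

The last $m\times m$ diagonal block of $Y$ decays deterministically. Hence the last $m$ rows and columns vanish, both for the initial values in (i) and in every stationary version. The remaining block solves the equation of Lemma 5.1.

Lemma 5.6 applies to each of three limits.

1. As $\tilde F\to F$, the solutions of (3.1) converge by Gronwall's lemma. Condition (b) holds because the responses are uniformly bounded.
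2. For a fixed network and $\omega\to\infty$, use Lemmas 5.3 and 5.4(ii).
3. For fixed $\omega$ and $N\to\infty$, use Lemmas 5.1 and 5.4(i).

Choose the network, then $\omega$, then $N$, each with error at most $\varepsilon/3$. The stationary couplings concern only the initial values and can be glued together. This proves (i) and (ii).

Limits 2 and 3 also apply with $\Sigma=I$, and then the response is constant. Taking $\omega$ and $N$ large enough for both noises gives (iii). □

#### 5.2.3. Proofs for Section 3.2

A *periodic pattern* is a process $x(t+U)$. Here $x$ is the periodic solution of $\dot x=f-x$ for a smooth periodic $f:\mathbb R\to\mathbb S_m^{++}$, and $U$ is uniform over one period.

**Lemma 5.7.** *Let $X$ satisfy Theorem 3.5(a). Each of its finite-dimensional laws is a limit of the corresponding laws of periodic patterns. If $E\|X_0\|^p<\infty$, this holds in the Wasserstein distance of order $p$.*

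**Proof.** Extend $X$ to a stationary process on $\mathbb R$. The variable

$$\arctan(\operatorname{tr}X_h)-\arctan(e^{-h}\operatorname{tr}X_0)$$

is nonnegative, and by stationarity its mean tends to zero as $h\downarrow0$. Since $X_h-e^{-h}X_0\ge0$, the process $X$ is continuous in probability. So $e^tX_t$ has an increasing right-continuous version.

Put $X^h_t=h^{-1}\int_0^he^uX_{t+u}\,du$. Then $X_t\le X^h_t\le e^hX_{t+h}$. Thus $X^h_t\to X_t$ in probability, and in $L^p$ if $X_0\in L^p$. Moreover,

$$X^h_t=\int_{-\infty}^te^{-(t-s)}f_s\,ds,\qquad f_s=h^{-1}(e^hX_{s+h}-X_s)\ge0.$$

By truncation and dominated convergence, we may assume that $X$ itself has this form with a bounded stationary $f\ge0$.

Take independent copies $(f^i,X^i)$, $i\le n$. Concatenate the restrictions of the $f^i$ to $[0,\ell]$ and extend periodically. On the $i$th segment, the periodic solution $x$ differs from $X^i$ by at most $ce^{-u}$ at local time $u$.

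Fix $t_1,\dots,t_k\le T$. Except with probability $(\sqrt\ell+T)/\ell$, the vector $(x(t_j+U))_j$ is within $ce^{-\sqrt\ell}$ of $(X^I_{t_j+U'})_j$, where $I$ and $U'$ are uniform on $\{1,\dots,n\}$ and $[0,\ell]$. For almost every realization of the copies, the law of the latter vector tends to that of $(X_{t_j})_j$ as $n\to\infty$, by the strong law of large numbers. All these vectors are uniformly bounded, so the approximation also holds in Wasserstein distance.

Finally, mollify the periodic function $f$ and add a small multiple of $I$. This changes $x$ uniformly little. □

**Lemma 5.8.** *Let $\nu$ be the Lévy measure of a $\gamma$-noise and let $q>0$. There is a measure $\nu'$, of mass at most $q$ and with all moments finite, such that $\nu+\nu'$ satisfies (S4) and (S2) with $\sigma_L=2$.*

**Proof.** Map a homogeneous quartic polynomial $\varrho$ to the tensor $\int u^{\otimes4}\varrho(u)\,du$, integrating over the unit sphere. If this tensor vanishes, then $\int\varrho^2=0$. By counting dimensions, the map is a bijection onto the symmetric 4-tensors. It sends $|u|^4$ to a positive multiple of the standard normal tensor $T_0$.

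For $I/2\le P\le3I$, let $\nu_P=\frac q2\mathcal N(0,2P/q)$, and let $T(P)$ be the fourth moment tensor of $\nu+\nu_P$. Fix $\rho$ so large that, for all these $P$, the tensor $\rho T_0-T(P)$ comes from a positive density on the sphere.

Dilate that spherical measure by $R$ and multiply it by $R^{-4}$. The resulting measure $\nu_{P}'$ has the same fourth moments, mass $O(R^{-4})$, and second moment $R^{-2}Q(P)$ with $Q$ continuous. For large $R$, the map

$$P\mapsto2I-\int xx^*\,d\nu-R^{-2}Q(P)$$

sends $\{I/2\le P\le3I\}$ into itself. At a Brouwer fixed point, take $\nu'=\nu_P+\nu_{P}'$. □

**Proof of Theorem 3.5.** Stationarity and the inequality (2.1) pass to weak limits. Hence (b) and (c) each imply (a).

*(a) implies (b).* By Lemma 5.7, it suffices to approximate a periodic pattern in every Wasserstein distance. Let its input $f$ have period $2\pi/\alpha$. We generate the phase with two additional coordinates.

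On $\mathbb C=\mathbb R^2$, put $g(z)=(2-|z|+\mathrm i\alpha)z$ for $|z|\le2$, and $g(z)=g(2z/|z|)$ otherwise. Under $\dot z=g(z)-z$, the radius satisfies $\dot r=r(1-r)$ for $r\le2$ and decreases for $r>2$. The invariant laws are therefore the mixtures of the point mass at $0$ and the uniform law on the unit circle.

Put $\hat f(re^{\mathrm i\alpha t})=(r\wedge1)f(t)+(1-r\wedge1)I$ and $a=1+\sup|g|$. For $x\in\mathbb S_{m+2}^+$, let

$$z=(x_{m+1,m+1}-a,\;x_{m+2,m+2}-a),\qquad F(x)=\hat f(z)\oplus\operatorname{diag}(a+g_1(z),a+g_2(z)).$$

Consider (3.1) in dimension $m+2$, with $F-\delta I$ in place of $F$ and small $\delta>0$. By Lemma 5.6, any stationary solutions converge along a subsequence, as $\delta\to0$, to a stationary solution of $\dot x=F(x)-x$. Let $w$ be the mass of $\{z=0\}$ in the limit. We show that $w=0$.

Take a smooth radially nondecreasing $\varphi$ that equals $|z|^2$ near $0$ and is constant for $|z|\ge1/2$. Let $\zeta$ be a vector of two independent squared standard normal variables, independent of $z$. Stationarity gives

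$$E[(g(z)-z)\cdot\nabla\varphi(z)]+E[\varphi(z+\delta\zeta)-\varphi(z)-\delta\zeta\cdot\nabla\varphi(z)]=0.$$

The first term is nonnegative, so the second is nonpositive. Divide the second by $\delta^2$ and use Taylor's formula. The Hessian of $\varphi$ is $2I$ at the origin and vanishes on the circle. In the limit we obtain $wE|\zeta|^2\le0$, so $w=0$.

The limit thus has $z_t=e^{\mathrm i\alpha(t+U)}$, and its $m\times m$ corner solves $\dot x=f(t+U)-x$. The difference from the periodic solution is stationary and decays like $e^{-t}$, so it vanishes. Hence, for small $\delta$, every stationary solution approximates the pattern. Fix such a $\delta$ and apply Theorem 3.3(ii).

*(b) implies (c).* Fix a model from (b) and add the jumps of Lemma 5.8. By Proposition 3.2, the new model satisfies the hypotheses of [10, Theorem 4.20].

As $q\to0$, its stationary laws are tight, by Lemma 5.4(i) with $p=1$. With probability at least $e^{-qT}$, no added jump occurs in $[0,T]$. The original solution also depends continuously on its initial value. Therefore every limit point of the stationary finite-dimensional laws belongs to a stationary version of the original model. Choosing $q$ small proves (c). □

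**Proof of Corollary 3.6.** By Bochner's theorem, $r(h)=E\cos(\Lambda h)$ for a random variable $\Lambda$. After truncation we may assume $|\Lambda|\le M$. With an independent uniform phase $U$, the process

$$X_t=M+2+\cos(\Lambda t+U)$$

satisfies Theorem 3.5(a) and has autocorrelation $r$.

Apply Theorem 3.5 with $p=2$ on a fine grid of $[0,T]$. Between grid points, use the bound $E(Y_{11,h}-Y_{11,0})^2\le2hEY_{11,0}^2$, which follows from (2.1) and stationarity. This gives the first assertion.

In that construction, $\delta>0$ is fixed before the accuracy in Theorem 3.3 is chosen. By Theorem 3.3(iii), the noise $L^\circ$ makes $Y_{11}$ arbitrarily close in $L^2$ to a stationary Ornstein–Uhlenbeck type process. That process has variance $3\delta^2/2$ and autocorrelation $e^{-h}$. □

### 5.3. Proofs for Section 4

**Proof of Theorem 4.1.** Put $\theta=1-\gamma$ and $\lambda=1-\theta/400$.

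*Step 1: a bistable response.* Take blocks of sizes $1,1,3$, with $\Sigma_0=\Sigma_1=1$ and $\Sigma_2=\operatorname{diag}(1,\gamma,1)$. With $D_s=\operatorname{diag}(s^2,s,1)$, let

$$C_0=C_1=\eta,\qquad C_2=D_s\operatorname{diag}(1,\eta,\theta/8)D_s,$$
$$\bar A_{10}=1,\qquad\bar A_{20}=D_s(1,1,1)^*,\qquad\bar A_{21}=D_se_2,\qquad\bar A_{02}=\sqrt\lambda\,e_3^*.$$

For $x>0$ and $\eta\to0$,

$$D_s^{-1}V_2(x)D_s^{-1}\to\begin{pmatrix}1+x&x&x\\x&2x&x\\x&x&x+\theta/8\end{pmatrix}.$$

The Cholesky factor of this matrix has $G_{32}^2=x/((1+x)(2+x))$. By Lemma 5.2, as $\eta\to0$ and $s\to\infty$,

$$\tilde F(x)-x\to\theta\left[\lambda\Big(\frac18-\frac{x}{(1+x)(2+x)}\Big)-\frac x{400}\right].$$

The limit is positive at $1/4$ and $7$, and negative at $1$ and $60$. Fix $\eta$ and $s$ so that these signs hold for $\tilde F(x)-x$. The flow of $\dot x=\tilde F(x)-x$ then preserves $I_1=[1/4,1]$ and $I_2=[7,60]$, and maps each into its interior at time one.

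*Step 2: trapping sets.* Choose $R>\max\{\|\hat y(x)\|:x\in I_1\cup I_2\}$, and put

$$K_i=\{y\in\mathbb S_5^+:\|y\|\le R,\ y_{11}\in I_i\}.$$

Apply Lemma 5.3 with $\delta=0$. By compactness, its convergence is uniform over initial values in $K_i$. For large $\omega$, every solution of (5.1) started in $K_i$ therefore satisfies

$$\|\bar Y_1\|<R,\qquad\bar Y_{11,1}\in\operatorname{int}I_i,\qquad\sup_{t\le1}\operatorname{dist}(\bar Y_{11,t},I_i)<\tfrac12. \tag{5.6}$$

For fixed $\omega$, these conditions hold with a uniform margin, since $K_i$ is compact.

*Step 3: the drift condition.* On the symmetric matrices, define

$$\mathcal S(y)=\int_0^\infty e^{Bt}ye^{Bt}\,dt,\qquad\mathcal T_\omega(y)=\mathcal S(AyA^*).$$

The blocks of $\mathcal T_\omega(y)$ are $\kappa_{kl}(\bar Ay\bar A^*)_{kl}$. Thus $\mathcal T_\omega$ converges to the map $\mathcal T_\infty$ that takes the block diagonal part of $\bar Ay\bar A^*$.

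The map $\mathcal T_\infty$ sends $(y_{11},y_{55})$ to $(\lambda y_{55},y_{11})$. An eigenvector with nonzero eigenvalue is block diagonal. If it had $y_{11}=0$, its second and then its third block would vanish. Hence $\mathcal T_\infty$ has spectral radius $\sqrt\lambda<1$.

Fix $\omega$ so large that (5.6) holds and $\mathcal T_\omega$ has spectral radius below one. The adjoint $\mathcal T_\omega^*(Q)=A^*\mathcal S(Q)A$ preserves $\mathbb S_5^+$. Put $Q=\sum_{n\ge0}(\mathcal T_\omega^*)^n(I)$ and $\Theta=\mathcal S(Q)>0$. Then

$$\Theta B+B\Theta+A^*\Theta A=-Q+\mathcal T_\omega^*(Q)=-I,$$

which gives (2.3). Both (2.3) and (5.6) survive a small perturbation of $A$, so we may make $A$ invertible.

*Step 4: exit times and means.* By (5.6) and Lemma 5.1, the following holds with probability at least $1-e^{-c_0N}$, uniformly over starting points in $K_i$: the state $Y_1$ lies in $K_i$, and $Y_{11}$ stays within distance one of $I_i$ during $[0,1]$. The Markov property and a union bound give the two probability estimates with $c=c_0/3$.

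Let $\ell(y)=1+\operatorname{tr}(\Theta y)$. By (2.3), $\mathcal L\ell\le-c_1\ell+c_2$ with positive constants independent of $N$. Since $\int|x|^4\,d\nu_{N,\Sigma}=O(1/N)$,

$$\mathcal L\ell^2\le2\ell(-c_1\ell+c_2)+c_3\ell^2/N.$$

So $E_y\|Y_t\|^2$ is bounded uniformly in $t$ and in large $N$. By the Cauchy–Schwarz inequality, $E_yY_{11,t}\le2+o(1)$ for $t\le e^{cN}$. Positivity gives $E_{y'}Y_{11,t}\ge6-o(1)$ on the same interval. □

**Proof of Proposition 4.2.** We use the usual drift and minorization coupling; compare [9]. With $\ell$ as above, (2.3) gives $E_y\ell(Y_1)\le a\ell(y)+b$, where $a<1$ and $b$ do not depend on $N$. Put $R=(2b+1)/(1-a)$.

Suppose $\ell(y)\le R$. With probability at least $e^{-N}/d!$, there are exactly $d$ jumps in $[0,1]$, at times $t_1<\dots<t_d$. Then

$$Y_1=e^Bye^{B^*}+\sum_{i=1}^dv_iv_i^*,\qquad v_i=e^{B(1-t_i)}AV_{t_i-}^{1/2}\Delta L_{t_i}.$$

Given the times and bounded values of $v_1,\dots,v_{i-1}$, the vector $v_i$ is centred normal with covariance between two fixed positive multiples of $I/N$. On any fixed bounded set, the joint density of the $v_i$ is thus at least $e^{-cN}$.

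The map $(v_i)\mapsto\sum_i v_iv_i^*$ sends Lebesgue measure to a measure on $\mathbb S_d^{++}$ with density proportional to $\det^{-1/2}$. Let $\mu$ be the uniform law on a unit ball around a sufficiently large multiple of $I$. It follows that

$$P_y(Y_1\in\cdot)\ge\epsilon_N\mu\quad\text{whenever }\ell(y)\le R,\qquad\epsilon_N=e^{-cN}.$$

Couple two copies at integer times so that they merge with probability at least $\epsilon_N$ whenever $\Lambda=\ell(Y)+\ell(Y')\le R$. Consider the quantity that equals $\Lambda+(2b+1)/\epsilon_N$ before merging and $0$ afterwards. Until merging, its conditional expectation decreases by at least one at each step. For $\Lambda>R$ this follows from the drift inequality, and for $\Lambda\le R$ from the chance of merging.

The expected merging time is therefore at most $\ell(y)+\ell(y')+(2b+1)/\epsilon_N$. Markov's inequality and the monotonicity of the total variation distance in $t$ complete the proof. □
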